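# Active, anytime-valid risk control with minimax-optimal regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set can be certified as safe from a mostly unlabeled stream by betting against the hypothesis that its risk is too high. Xu, Karampatziakis and Mineiro (2024) bounded the regret of this procedure on a quadratic surrogate of the growth rate. Their bound assumes a floor on the labeling probabilities and contains estimation errors for which no rate is given. We study the exact log-wealth and compare it with the fastest growth that the label budget allows. We first remove the surrogate and the floor, and make the dependence on the policy error quadratic. We then give an algorithm that learns the policy, the predictor and the bet jointly, over any $d$-dimensional convex family of strategies that meet the budget. For every distribution with bounded loss, its regret after $t$ rounds is at most $1+o(1)$ times that of the best member, plus $O(d\log^3t)$. Finally, we prove a matching lower bound: with $K$ strata of known frequencies, the minimax regret of betting is $\Theta(K\log^3t)$ for large $t\ge K^2$.

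## 1 Introduction

Risk controlling prediction sets (Bates et al., 2021) tune a threshold $\beta$ of a black-box model so that the risk $\rho(\beta)=\mathbb E[r(X,Y,\beta)]$ is at most a level $\theta$. Xu et al. (2024) showed how to do this on a stream in which only a fraction $B$ of the points can be labeled. They bet against the hypothesis $\rho(\beta)\ge\theta$ and reject it once the wealth reaches $1/\alpha$.

The time this takes depends on the labeling policy. A good policy depends on the unknown distribution, so it must be learned from the labels that it chooses to collect. This paper determines how much log-wealth that learning costs. The regret theorem of Xu et al. leaves three gaps.

- *The objective is a surrogate.* It replaces $\log(1+z)$ by the smaller quantity $z-z^2$.
- *The policies are restricted.* Both the policy in use and the target policy must be at least some $\varepsilon>0$, and the constant depends on $\varepsilon$. The target, which is proportional to the conditional standard deviation of the loss, must also be at most one. The authors list the removal of these assumptions as future work.
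- *There is no rate.* The bound contains the cumulative $L^1$ error of the policy and the cumulative squared error of the predictor. Neither is bounded.

**Example: calibration with strata.** Suppose that a classifier's score is binned into $K$ strata, whose frequencies are known from unlabeled data. If the loss is constant on some stratum, the floor assumption fails. The false positive loss in the simulation of Xu et al. has this feature, since it vanishes below the threshold. Our algorithm has regret $O(K\log^3t)$ whatever the loss distributions in the strata are, and no betting algorithm has a better worst-case order.

**Our contributions.**

1. *A plug-in bound without a floor.* Theorem 1 has the same form as the theorem of Xu et al., but concerns the exact log-wealth, needs neither assumption on the policies, and measures the policy error in squared Hellinger distance.
2. *An end-to-end regret bound.* Theorem 2, our main result, bounds the cost of learning by $O(d\log^3t)$. The constant is universal, and $B$ and $\theta$ appear only inside the logarithm.
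3. *A matching lower bound.* Theorem 3 shows that the factor $d$ and all three logarithms are necessary.

**Related work.** Apart from Xu et al., the closest work is Zhou et al. (2026). In a pool-based model with a given predictor, they characterize the design with the largest exact growth rate. They show that a learned design attains it to first order as $\alpha\to0$. Degenne and Serré (2026) prove general first-order results for choosing among finitely many data sources. We do not claim first-order optimality as new. What we add is the finite-time minimax cost of learning the design, uniformly over distributions. Section 6 discusses other work.

## 2 Betting with actively collected labels

Fix $\theta,B\in(0,1)$, a loss $r$ with values in $[0,1]$, and a candidate $\beta$. Put
$$S=1-r(X,Y,\beta),\qquad \kappa=1-\theta,\qquad \Lambda_t=\log\frac{2t}{\kappa B(1-B)} .$$
The null hypothesis $\rho(\beta)\ge\theta$ is then $\mathbb ES\le\kappa$. Note that $\Lambda_1>2$.

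The pairs $(X_t,S_t)$ are i.i.d. with an arbitrary law $P$ on $\mathcal X\times[0,1]$. We observe $(X_t,L_t,L_tS_t)$, where $L_t$ indicates a query. The filtration $(\mathcal F_t)$ is generated by these observations and an independent random seed. We write $\mathbb E_x$ for expectation given $X=x$, and abbreviate $\mathbb E[q(X)]$ to $\mathbb Eq$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.1 Strategies

**Definition 1.** A *strategy* is a triple $a=(q,v,\lambda)$ with $\lambda\in[0,1/\kappa]$ and measurable functions $q:\mathcal X\to[0,1]$ and $v:\mathcal X\to[0,1-\kappa\lambda]$. Put $u=1-\kappa\lambda-v$. The strategy draws $L\sim\mathrm{Bern}(q(X))$ and multiplies the wealth by $e_L$, where
$$e_1=\frac{v(X)+\lambda S}{q(X)},\qquad e_0=\frac{u(X)}{1-q(X)} .$$
It is *within budget* if $\mathbb Eq\le B$.

The payoff of Xu et al. with predictor $\widehat r$ is the case $u=(1-q)(1+\lambda(\theta-\widehat r))$. We use $v$ in place of $\widehat r$ because it makes the growth rate jointly concave.

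Let $M_t$ be the wealth of a predictable sequence of strategies, with $M_0=1$. Since $\mathbb E[e_L\mid X,S]\le1+\lambda(S-\kappa)$, it is a nonnegative supermartingale under the null. By Ville's inequality, $\tau_\alpha=\inf\{t:M_t\ge1/\alpha\}$ is then finite with probability at most $\alpha$. So every procedure below may declare $\beta$ safe at time $\tau_\alpha$. Other thresholds can be tested on the same labels and combined as in Xu et al.

### 2.2 The optimal growth rate

Taking terms of weight zero to be zero, define
$$G(a)=\mathbb E[q\log e_1+(1-q)\log e_0],\qquad G^*=\sup_{a:\ \mathbb Eq\le B}G(a),\qquad \Delta(a)=G^*-G(a).$$
The *regret* at time $t$ is $tG^*-\mathbb E\log M_t$. The rate $G^*$ is at least the surrogate optimum of Xu et al., whose optimizer is a strategy within budget. In fact no valid procedure that uses only the boundedness of the loss can exceed it.

**Proposition 1.**

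(a) *$G$ is concave, $G^*$ is attained by some $a^*=(q^*,v^*,\lambda^*)$, and $0\le G^*\le B\log(1/\kappa)$. There is a price $\nu\in[0,\log(1/\kappa)]$ such that every strategy satisfies*
$$G(a)\le G^*+\nu(\mathbb Eq-B).\tag{1}$$

(b) *Take any predictable labeling policies and a stopping time $\tau$ with $\mathbb E\tau<\infty$ and $\mathbb E\sum_{t\le\tau}L_t\le B\,\mathbb E\tau$. Let $M\ge0$ be $\mathcal F_\tau$-measurable, with $\mathbb E_Q[M\mathbf 1\{\tau<\infty\}]\le1$ for every law $Q$ on $\mathcal X\times[0,1]$ with $\mathbb E_QS<\kappa$. Then $\mathbb E\log M\le G^*\,\mathbb E\tau$.*

The proof is in Section 5.1. Taking $M=1/\alpha$ shows that any level-$\alpha$ test that meets the budget needs at least $\log(1/\alpha)/G^*$ rounds on average.

## 3 Learning optimal labeling policies

### 3.1 Regret in terms of estimation errors

Write $b=1-\kappa\lambda$ and $v=b\pi$, so that $\pi:\mathcal X\to[0,1]$ takes the place of the predictor. Let $b^*$ and $\pi^*$ correspond to $a^*$. Let $\mathrm{kl}$ be the Bernoulli relative entropy, and put
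$$H^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2 .$$

**Theorem 1.** *Let $q_t,\pi_t:\mathcal X\to[0,1]$ be predictable, with $\pi_t$ clipped to $[\frac1{2t},1-\frac1{2t}]$. Let $M_t$ be the wealth of the strategies $(q_i,b\pi_i,(1-b)/\kappa)$, averaged uniformly over $b\in[0,1]$. For every $P$ and $t$,*
$$tG^*-\mathbb E\log M_t\le\log(t+1)+\nu\sum_{i\le t}(B-\mathbb EL_i)+7\sum_{i\le t}\Lambda_i\,\mathbb E\big[H^2(q_i,q^*)+\mathrm{kl}(\pi^*\|\pi_i)\big],$$
*where the functions in the last sum are evaluated at $X_i$.*

The proof is in Section 5.2. The middle term vanishes if the policies spend the budget exactly. Both $q_i$ and $q^*$ may take the values $0$ and $1$. The policy error $H^2(q_i,q^*)$ is at most $2|q_i-q^*|$, and also at most $(q_i-q^*)^2/(q^*(1-q^*))$. The targets here are the exact log-optimal ones, which in general differ from the surrogate targets.

### 3.2 Regret of a joint learner

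**Definition 2.** A *$d$-dimensional family*, $d\ge1$, consists of a compact convex set $\mathcal W\subset\mathbb R^d$ with nonempty interior and predictable affine maps $w\mapsto a_t^w$ from $\mathcal W$ to strategies within budget.

On $K$ strata of known frequencies, all strategies within budget form a family with $d=2K+1$. On a general covariate space, one can take $q$ and $v$ linear in given features. One can also take the convex hull of $d+1$ within-budget strategies proposed in each round by black-box learners.

**Algorithm.** Phase $j\ge1$ consists of the rounds with $2^{j-1}\Lambda_1\le\Lambda_t<2^j\Lambda_1$. In this phase put $\Lambda=2^j\Lambda_1$, $\gamma=\mathrm e^{-\Lambda}$ and $\eta=c_0/\Lambda^2$, where $c_0$ is a small universal constant. Smooth the family to
$$\tilde a_t^w=(1-\gamma)a_t^w+\gamma\,(B,B,0).$$
In round $t$, do the following.

1. Let $\mu_t$ have density proportional to $\exp(\eta\sum_i\widehat g_i(w))$ on $\mathcal W$, where the sum is over the earlier rounds of the phase.
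2. Play the mean strategy $a_t=\int\tilde a_t^w\,\mu_t(dw)$.
3. Let $U_t(w)$ be the probability that $\tilde a_t^w$ gives to the observed $L_t$ at $X_t$, divided by the probability that $a_t$ gives to it. Set
$$\widehat g_t(w)=U_t(w)\log\frac{e_{L_t}(\tilde a_t^w)}{e_0(a_t)} ,$$
with both payoffs evaluated at the current observation.

**Theorem 2.** *There are universal constants $c_0$ and $C$ such that, for every $P$, every $d$-dimensional family and every bounded stopping time $\tau\ge1$, the algorithm stays within budget in every round and*
$$\mathbb E[\tau G^*-\log M_\tau]\le\inf_{w\in\mathcal W}\mathbb E\sum_{t\le\tau}\Big(1+\frac1{\Lambda_t}\Big)\Delta(a_t^w)+Cd\,\mathbb E\Lambda_\tau^3 .$$

The proof is in Section 5.3. Its main step, Lemma 2, bounds the variance caused by importance weighting in terms of the curvature of $G$ and the current gap. This is possible because all covariates compete for the same budget at the same price $\nu$. We control the importance weights through log-concavity, an idea of Ito et al. (2020).

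**Corollary 1.** *If some $w$ has $a_t^w=a^*$ for all $t$, then $tG^*-\mathbb E\log M_t\le Cd\Lambda_t^3$ for all $t$. If also $G^*>0$, then for every $\alpha\in(0,1)$, with $n=(d+\log(1/\alpha))/G^*$,*
$$\frac{\log(1/\alpha)}{G^*}\le\mathbb E\tau_\alpha\le\frac{\log(1/\alpha)+Cd\Lambda_n^3}{G^*}.$$

**Remark 1.** The law of $X$ is needed only to ensure that the family is within budget. Suppose that unlabeled data estimate $\mathbb Eq$ to within $\epsilon B$, with $\epsilon\le1/2$, uniformly over a convex model containing $(0,0,0)$. The strategies with empirical label rate at most $(1-\epsilon)B$ are then within budget. They include $(1-2\epsilon)a$ for each $a$ in the model that is within budget. By concavity, at most a fraction $2\epsilon$ of the best growth rate in the model is lost.

## 4 A matching lower bound

When every label is observed, averaging over the bet gives regret $\log(t+1)$, however many strata there are. Under a label budget the cost is larger.

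**Theorem 3.** *Fix $\theta,B\in(0,1)$. There are $c,n_0>0$, depending only on $\theta$ and $B$, with the following property. For every $K\ge1$ and $T\ge n_0K$, there is a class of laws on $\{0,\dots,K\}\times\{0,1\}$, with a common known law of $X$, on which every predictable sequence of strategies with $\mathbb E\sum_{t\le T}L_t\le BT$ throughout the class satisfies*
$$\sup_P\,(TG^*-\mathbb E\log M_T)\ge cK\log^3(T/K).$$

Together with Corollary 1, this gives minimax regret $\Theta(K\log^3T)$ for $T\ge\max(K,n_0)^2$.

The proof, in Section 5.4, uses strata in which $S=1$ has probability $m\asymp1/\log(T/K)$. Informally, their optimal labeling probability is of order $\mathrm e^{-\nu/m}$, so a relative error in $m$ is amplified by one logarithm. Squaring gives two logarithms, and summing over time gives the third.

**Remark 2.** Theorem 3 covers every process with $M_0=1$ that is a nonnegative supermartingale under all null laws. Suppose that nonnegative payoffs on this finite space have mean at most one under every null law. Linear programming duality gives $\lambda\ge0$ with $(1-q)e_0+qe_1\le1+\lambda(s-\kappa)$ for all $(x,s)$. Then $u=(1-q)e_0$ defines a strategy that pays at least as much.

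## 5 Omitted proofs

### 5.1 Proof of Proposition 1

(a) For $p,f\ge0$ we have $p\log(f/p)=\inf_{z>0}(fz-p-p\log z)$. Restrict $z$ to $[1/n,n]$ and let $n\to\infty$. Monotone convergence gives
$$G(a)=\inf_{z_0,z_1}\Big\{\mathbb E[(v+\lambda S)z_1+uz_0]-1-\mathbb E[q\log z_1+(1-q)\log z_0]\Big\},\tag{2}$$
where $z_0(x)$ and $z_1(x,s)$ range over measurable functions with bounded logarithms.

Modulo null sets, the strategies form a weakly compact convex subset of $L^2(P_X)^2\times\mathbb R$. The expression in braces is affine and weakly continuous on this set. Hence $G$ is concave and weakly upper semicontinuous, and $a^*$ exists.

Since $\mathbb E[\kappa^Le_L]\le\mathbb E[v+\kappa\lambda+u]=1$, Jensen's inequality gives $G(a)\le\log(1/\kappa)\,\mathbb Eq$. The strategy $(0,0,0)$ has growth zero. So the optimal value is a finite, concave, nondecreasing function of the budget. Any supergradient $\nu\ge0$ at $B$ satisfies (1). Applying (1) to $(0,0,0)$ gives $\nu B\le G^*$.

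(b) Subtract $\nu\,\mathbb Eq$ from (2) and maximize over all strategies. By (1), the value is at most $G^*-\nu B$. The minimax theorem of Fan (1953) allows us to exchange the maximum and the infimum: it requires the function to be concave and upper semicontinuous in one argument, on a compact convex set, and convex in the other. So for each $\epsilon>0$ there are $z_0,z_1$ such that, for all $q$,
$$N-1-\mathbb E[q\log z_1+(1-q)\log z_0]\le G^*+\nu(\mathbb Eq-B)+\epsilon,$$
where
$$N=\max_{v,\lambda}\mathbb E[(v+\lambda S)z_1+uz_0]=\max\{\mathbb E\max(z_0,\bar z_1),\ \mathbb E[Sz_1]/\kappa\},\qquad\bar z_1(x)=\mathbb E_xz_1 .$$
Divide both functions by $N\mathrm e^\epsilon$ and use $\log N\le N-1$. The new functions satisfy $\mathbb E\max(z_0,\bar z_1)<1$ and $\mathbb E[Sz_1]<\kappa$. Under every policy $q$, they also satisfy
$$-\mathbb E\log z_L\le G^*+\nu(\mathbb Eq-B)+2\epsilon.\tag{3}$$

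Define
$$Q=z_1P+\big(\max(z_0,\bar z_1)-\bar z_1+k\big)P_X\otimes\delta_0,$$
with the constant $k\ge0$ chosen to make $Q$ a probability. Then $\mathbb E_QS<\kappa$, $Q\ge z_1P$ and $Q_X\ge z_0P_X$. So in each round, the conditional law of the observation under $Q$ is at least $z_L$ times its law under $P$. Consequently
$$\mathbb E\Big[M\prod_{t\le\tau}z_{L_t}\Big]\le\mathbb E_Q[M\mathbf 1\{\tau<\infty\}]\le1.$$
Jensen's inequality, optional stopping and (3) give $\mathbb E\log M\le(G^*+2\epsilon)\mathbb E\tau$. Let $\epsilon\to0$. ∎

### 5.2 Proof of Theorem 1

For a fixed $\lambda$, with $b=1-\kappa\lambda$, define on $[0,1]\times[0,b]$ the local objective
$$h_x(q,v)=q\,\mathbb E_x\log\frac{v+\lambda S}{q}+(1-q)\log\frac{b-v}{1-q}-\nu q .$$
Put $u=b-v$ and $\Gamma=\exp(\mathbb E_x\log(v+\lambda S)-\nu)$. Rearranging gives
$$h_x(q,v)=\log(u+\Gamma)-\mathrm{kl}\Big(q\,\Big\|\,\frac{\Gamma}{u+\Gamma}\Big),\tag{4}$$
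read as $-\infty$ if $u+\Gamma=0$. The *local gap* of a strategy $a$ is $\delta_a(x)=\sup h_x-h_x(q(x),v(x))$, where $h_x$ uses the $\lambda$ of $a$.

**Lemma 1.** *If $b>0$, then $\mathbb E\delta_a+\nu(B-\mathbb Eq)\le\Delta(a)$. Moreover $b^*>0$, $\delta_{a^*}=0$ almost surely, and equality holds whenever $\lambda=\lambda^*$.*

*Proof.* The function $h_x$ is concave, and finite and continuous in the interior of its domain. Its supremum is therefore the supremum over the rational interior points. Choosing the best of the first $n$ such points at each $x$ gives a strategy. By (1) and monotone convergence, $\mathbb E\sup h_X\le G^*-\nu B$, which is the claimed inequality.

We have $b^*>0$ because $\mathbb Eq^*<1$ and $G(a^*)>-\infty$. At $a^*$, both terms on the left are nonnegative and the right side is zero, so both vanish. Hence $\mathbb E\sup h_X=G^*-\nu B$ when $\lambda=\lambda^*$. ∎

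*Averaging over the bet.* We use the universal portfolio argument of Cover (1991). The wealth at parameter $b$ has the form $\sum_kc_kb^k(1-b)^{t-k}$ with $c_k\ge0$. Each term has integral at least $1/(t+1)$ times its maximum. So $M_t$ is at least $1/(t+1)$ times the wealth at $b^*$.

By Lemma 1, it now suffices to prove the following for $\lambda=\lambda^*$ and almost every $x$: for all $q\in[0,1]$ and $\pi\in[\frac1{2i},1-\frac1{2i}]$,
$$h_x(q^*,v^*)-h_x(q,b^*\pi)\le7\Lambda_i\big(H^2(q,q^*)+\mathrm{kl}(\pi^*\|\pi)\big).\tag{5}$$

*A lower bound on $b^*$.* Suppose that $b^*<b'=1-\mathbb Eq^*$. Replace $b^*$ by $b'$, keeping $q^*$ and $\pi^*$. This multiplies $e_0$ by $b'/b^*$, and $e_1$ by at least $(1-b')/(1-b^*)$. The growth rate rises by at least $\mathrm{kl}(b'\|b^*)>0$, a contradiction. Hence $b^*\ge1-B$.

*Changing the predictor.* Let $\varrho=v^*/(v^*+\lambda^*S)$, with $\varrho=0$ if $v^*=0$. Put $A=q^*\mathbb E_x\varrho$ and $A'=1-q^*$. The inequality $1-\varrho+\varrho z\ge z^\varrho$ gives, for every $\pi\in(0,1)$,
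$$0\le D:=h_x(q^*,v^*)-h_x(q^*,b^*\pi)\le A\log\frac{\pi^*}{\pi}+A'\log\frac{1-\pi^*}{1-\pi}.$$
If $A+A'>0$, letting $\pi\to A/(A+A')$ forces $\pi^*=A/(A+A')$. In every case $D\le(A+A')\,\mathrm{kl}(\pi^*\|\pi)\le\mathrm{kl}(\pi^*\|\pi)$.

*Changing the policy.* Let $\tilde q=\Gamma/(u+\Gamma)$ at $v=b^*\pi$. By (4) and the local optimality of $(q^*,v^*)$, we have $\mathrm{kl}(q^*\|\tilde q)\le D$. Also by (4), the left side of (5) is at most $D+\mathrm{kl}(q\|\tilde q)$.

The bounds on $\pi$, $b^*$ and $\nu$, together with $v+\lambda S\le1/\kappa$, give
$$\frac{\kappa}{2i}\le\frac\Gamma u\le\frac{2i}{\kappa(1-B)} .$$
So $\tilde q$ and $1-\tilde q$ are at least $\mathrm e^{-\Lambda_i}/2$. Now use the elementary inequalities
$$(\sqrt z-1)^2\le z\log z-z+1\le(2+\log^+z)(\sqrt z-1)^2 .$$
With the triangle inequality for $H$, they yield
$$\mathrm{kl}(q\|\tilde q)\le3\Lambda_iH^2(q,\tilde q)\le6\Lambda_i\big(H^2(q,q^*)+D\big).$$
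This proves (5). ∎

### 5.3 Proof of Theorem 2 and Corollary 1

Write $\langle\cdot\rangle$ for the average over $w$ under a log-concave probability measure on $\mathcal W$.

**Fact 1** (Borell, 1974). *For every affine function $A(w)$ and every $k\ge1$, $\langle|A|^k\rangle^{1/k}\le Ck\langle|A|\rangle$.*

**Lemma 2.** *Let $a^w=(q^w,v^w,\lambda^w)$ be affine in $w$ and within budget, with mean $a=(q,v,\lambda)$. Suppose that $0<q<1$ and that the payoffs of $a$ satisfy $|\log e_0|,|\log e_1|\le2\Lambda$ at every $(x,s)$, where $\Lambda\ge\max(1,\nu)$. Put*
$$U=\frac{q^w}{q},\qquad V=\frac{v^w+\lambda^wS}{v+\lambda S},\qquad y=\log\frac{e_1}{e_0},\qquad J=\mathbb E\big[q\langle(U-V)^2\rangle\big].$$
*Then*
$$\mathbb E\big[qy^2\langle(U-1)^2\rangle\big]\le C\Lambda^2J+C\Lambda\Delta(a).$$

*Proof.* In Steps 1 to 3 we work at a fixed $x$ and write $\delta=\delta_a(x)$. The bounds on the payoffs imply $u,v>0$.

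*Step 1: label more.* Let $\epsilon=q(1-q)$ and move to $(q+\epsilon,\ v+\epsilon e_0)$. This is feasible and leaves $e_0$ unchanged. The new payoff on a query is
$$e_1'=\frac{(q-\epsilon)e_1+2\epsilon\cdot\frac{e_0+e_1}2}{q+\epsilon}.$$
By concavity of the logarithm, $h_x$ increases by at least
$$2\epsilon\,\mathbb E_x\log\frac{e_0+e_1}{2\sqrt{e_0e_1}}-\nu\epsilon=\epsilon\big(2\,\mathbb E_x\log\cosh(y/2)-\nu\big).$$
The increase is at most $\delta$. Since $|y|\le4\Lambda$, we have $y^2\le C\Lambda\log\cosh(y/2)$. Therefore
$$\mathbb E_xy^2\le C\Lambda\Big(\nu+\frac{\delta}{q(1-q)}\Big).\tag{6}$$

*Step 2: label less.* Let $\varrho=v/(v+\lambda S)\in(0,1]$, with conditional mean $\bar\varrho$ and conditional variance $\sigma^2$. Let $\epsilon=q\bar\varrho/2$ and move to $(q-\epsilon,\ v/2)$. With $k=v/(q\bar\varrho)$, we have $k/e_1=\varrho/\bar\varrho$, and the new payoffs are
$$e_1'=e_1\,\frac{2-\varrho}{2-\bar\varrho},\qquad e_0'=\frac{(1-q)e_0+\epsilon k}{1-q+\epsilon}.$$
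Applying concavity of the logarithm to $e_0'$ gives
$$\delta\ge\epsilon\nu+\epsilon\,\mathbb E_x\log\frac{\varrho}{\bar\varrho}+(q-\epsilon)\,\mathbb E_x\log\frac{2-\varrho}{2-\bar\varrho}.$$
Both ratios have mean one. The first is at least $\mathrm e^{-4\Lambda}$, because $k$ is the conditional harmonic mean of $e_1$. The second is at least $1/2$. Now $\log z\ge z-1-(z-1)^2$ for $z\ge1/2$, and $\log z\ge z-1-16\Lambda(z-1)^2$ for $z\ge\mathrm e^{-4\Lambda}$. Hence
$$\delta\ge\epsilon\nu-16\Lambda\epsilon\sigma^2/\bar\varrho^2-q\sigma^2 .$$
Multiplying by $2\bar\varrho/q$ and using $\bar\varrho\le1$ gives
$$\nu\bar\varrho^2\le C\Lambda\sigma^2+2\delta/q.\tag{7}$$

*Step 3: compare the policy with the bet.* Put $\zeta=\lambda^w/\lambda$ and $\chi=v^w/v-\zeta$. If $\lambda=0$, then $\lambda^w=0$ almost surely, and we put $\zeta=1$. In both cases $V=\zeta+\varrho\chi$, so
$$\mathbb E_x(V-U)^2=(\zeta-U+\bar\varrho\chi)^2+\chi^2\sigma^2 .$$
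By (7) and $\nu\le\Lambda$,
$$\nu(U-\zeta)^2\le2\nu(\zeta-U+\bar\varrho\chi)^2+2\nu\bar\varrho^2\chi^2\le C\Lambda\,\mathbb E_x(V-U)^2+4\chi^2\delta/q .$$
The function $\chi$ is a difference of two nonnegative affine functions of $w$ with mean one, so $\langle\chi^2\rangle\le C$ by Fact 1. Multiply by $q$ and average over $w$ and $X$:
$$\nu\,\mathbb E\big[q\langle(U-\zeta)^2\rangle\big]\le C\Lambda J+C\,\mathbb E\delta_a.\tag{8}$$

*Step 4: use the budget.* Put $\bar q=\mathbb Eq$ and $\bar q^w=\mathbb Eq^w$. Under the probability measure $qP_X/\bar q$, the function $U$ has mean $\bar q^w/\bar q$, while $\zeta$ is constant in $x$. Therefore
$$\mathbb E[q(U-1)^2]\le\mathbb E[q(U-\zeta)^2]+(\bar q^w-\bar q)^2/\bar q .$$
Since $0\le\bar q^w\le B$, we have $\langle(\bar q^w-\bar q)^2\rangle\le\bar q(B-\bar q)$. By (8) and Lemma 1,
$$\nu\,\mathbb E\big[q\langle(U-1)^2\rangle\big]\le C\Lambda J+C\,\mathbb E\delta_a+\nu(B-\bar q)\le C\Lambda J+C\Delta(a).\tag{9}$$

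*Step 5: combine.* We have $\langle|q^w-q|\rangle\le2\min(q,1-q)$, so Fact 1 gives $q\langle(U-1)^2\rangle\le Cq(1-q)$. By (6),
$$\mathbb E\big[qy^2\langle(U-1)^2\rangle\big]\le C\Lambda\nu\,\mathbb E\big[q\langle(U-1)^2\rangle\big]+C\Lambda\,\mathbb E\delta_a .$$
Apply (9) and Lemma 1. ∎

**Lemma 3.** *Let $U,V>0$ be affine in $w$ with mean one, let $y\in\mathbb R$, and put $Z=U\log(V/U)+(U-1)y$. If $0<\eta\le c/(1+|y|)$, then*
$$\eta^{-1}\log\langle\mathrm e^{\eta Z}\rangle\le-c\langle(U-V)^2\rangle+C\eta y^2\langle(U-1)^2\rangle .$$

*Proof.* Put
$$A=V-U+(U-1)y,\qquad D=\frac{(U-V)^2}{2(U+V)+(U-V)^2}\in[0,1].$$
We have $U\log(U/V)-U+V\ge(\sqrt U-\sqrt V)^2\ge D$, so $Z\le A-D$.

The function $A$ is affine and centered, with $\langle|A|\rangle\le2+2|y|$. Expanding the exponential and using Fact 1 gives $\langle\mathrm e^{2\eta A}\rangle\le1+C\eta^2\langle A^2\rangle$. Also $\mathrm e^{-2\eta D}\le1-\eta D$ when $\eta\le1/2$. Thus
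$$\langle\mathrm e^{\eta Z}\rangle\le\tfrac12\langle\mathrm e^{2\eta A}\rangle+\tfrac12\langle\mathrm e^{-2\eta D}\rangle\le1+C\eta^2\langle A^2\rangle-\tfrac\eta2\langle D\rangle .$$
By Cauchy–Schwarz and Fact 1,
$$\langle D\rangle\ge\frac{\langle|U-V|\rangle^2}{4+\langle(U-V)^2\rangle}\ge c\langle(U-V)^2\rangle .$$
Finally, $A^2\le2(U-V)^2+2y^2(U-1)^2$. For small $\eta$, the first of these terms is absorbed by the negative one. ∎

*Proof of Theorem 2.* Each $a_t$ is an average of strategies within budget, so it is within budget.

Fix a phase. Every smoothed strategy has $q,1-q,v,u\ge\gamma B(1-B)$, and the numerators of its payoffs are at most $1/\kappa$. Its payoffs therefore lie in $[\mathrm e^{-2\Lambda},\mathrm e^{2\Lambda}]$. The map $(p,f)\mapsto p\log(f/p)$ is concave, so each $\widehat g_t$ is concave and $\mu_t$ is log-concave.

Let $w_t$ be the mean of $\mu_t$ and put $Z_t(w)=\widehat g_t(w)-\widehat g_t(w_t)$. By importance weighting,
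$$\mathbb E[Z_t(w)\mid\mathcal F_{t-1}]=\Delta(a_t)-\Delta(\tilde a_t^w).\tag{10}$$

Use the notation of Lemma 2 for the family $\tilde a_t^w$ under $\mu_t$. If $L_t=0$, then $Z_t$ has the form in Lemma 3 with $U=(1-q^w)/(1-q)$, $V=u^w/u$ and $y=0$, so $\log\langle\mathrm e^{\eta Z_t}\rangle\le0$. If $L_t=1$, it has that form with the $U,V,y$ of Lemma 2. For small enough $c_0$, the two lemmas give
$$\mathbb E\big[\eta^{-1}\log\langle\mathrm e^{\eta Z_t}\rangle\mid\mathcal F_{t-1}\big]\le-cJ+C\eta\big(\Lambda^2J+\Lambda\Delta(a_t)\big)\le\frac{\Delta(a_t)}{2\Lambda}.$$

Let $I$ be the set of rounds $t\le\tau$ in the phase. The terms $\eta^{-1}\log\langle\mathrm e^{\eta Z_t}\rangle$, summed over $I$, telescope to
$$\Phi=\frac1\eta\log\Big(\frac1{\mathrm{vol}\,\mathcal W}\int_{\mathcal W}\exp\Big(\eta\sum_{t\in I}Z_t(w)\Big)dw\Big).$$
Since $\{t\le\tau\}\in\mathcal F_{t-1}$, we obtain
$$\mathbb E\Phi\le\frac1{2\Lambda}\,\mathbb E\sum_{t\in I}\Delta(a_t).\tag{11}$$

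For a lower bound, fix $w^\circ\in\mathcal W$. As in Blum and Kalai (1999), restrict the integral to $(1-\gamma)w^\circ+\gamma\mathcal W$, which has relative volume $\mathrm e^{-d\Lambda}$. The gap $\Delta$ is convex. It is at most $\Lambda$ at $(B,B,0)$ and at most $3\Lambda$ at every smoothed strategy. So on the restricted set, $\Delta(\tilde a_t^w)\le\Delta(a_t^{w^\circ})+4\gamma\Lambda$. The phase has at most $1/\gamma$ rounds. Jensen's inequality and (10) now give
$$\mathbb E\Phi\ge\mathbb E\sum_{t\in I}\big(\Delta(a_t)-\Delta(a_t^{w^\circ})\big)-(d\Lambda/\eta+4\Lambda)\,\mathbb P(I\ne\emptyset).$$
Combining this with (11),
$$\mathbb E\sum_{t\in I}\Delta(a_t)\le\Big(1+\frac1\Lambda\Big)\mathbb E\sum_{t\in I}\Delta(a_t^{w^\circ})+Cd\Lambda^3\,\mathbb P(I\ne\emptyset).$$

Sum over the phases. Within a phase $\Lambda_t<\Lambda\le2\Lambda_t$, and $\Lambda$ doubles between phases. So the values of $\Lambda^3$ over the phases with $I\ne\emptyset$ sum to at most $C\Lambda_\tau^3$. Since $\mathbb E[\tau G^*-\log M_\tau]=\mathbb E\sum_{t\le\tau}\Delta(a_t)$, the theorem follows. ∎

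*Proof of Corollary 1.* The first claim is immediate. For the second, let $\tau=\min(\tau_\alpha,t)$ and $N=\mathbb E\tau$. The bound on the payoffs gives $\log M_\tau\le\log(1/\alpha)+4\Lambda_\tau$. The function $s\mapsto\Lambda_s^3$ is concave on $[1,\infty)$, because $\Lambda_1>2$. So Theorem 2 gives
$$G^*N\le\log(1/\alpha)+Cd\Lambda_N^3 .$$
Thus $N\le Cn\Lambda_N^3$, that is, $\Lambda_N\le\Lambda_n+\log C+3\log\Lambda_N$. Since $\kappa G^*<1$, we have $\Lambda_n>2$, and hence $\Lambda_N\le C\Lambda_n$. Substitute this in the display and let $t\to\infty$. The lower bound is Proposition 1(b). ∎

### 5.4 Proof of Theorem 3

In this section constants may depend on $\theta$ and $B$. Put $\epsilon=\sqrt{K/T}$ and $\ell=\log(1/\epsilon)$. We take $n_0$ large, so that $\epsilon$ is small.

*The class.* Stratum $0$ has mass $p_0=1-\theta(1-B)/2>B$, and $S=1$ there. Each stratum $k\ge1$ has mass $p_k=(1-p_0)/K$, and $S\sim\mathrm{Bern}(m_k)$ there. Set
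$$\nu_0=\log\frac{2-\theta}{2\kappa}>0,\qquad\varphi_m(z)=z^{1-m}(1+z)^m .$$
The function $\varphi_m$ is concave, and
$$F(m,z):=\log\varphi_m'(z)=m\log(1+1/z)+\log\frac{1+z-m}{1+z},$$
$$\partial_zF=-\frac{m(1-m)}{z(1+z)(1+z-m)},\qquad\varphi_m''(z)=-\frac{m(1-m)\varphi_m(z)}{z^2(1+z)^2}.$$
For $z\in[\epsilon,2\epsilon]$ and $m\in[0,1/2]$, we have $F(0,z)=0$ and $\partial_mF=\ell+O(1)$. So for each $\xi\in[1,2]$, the equation $F(m,\epsilon\xi)=\nu_0$ has a unique solution $m(\xi)\in(0,1/2)$. It is smooth in $\xi$, with
$$m(\xi)\asymp\ell^{-1},\qquad|m'(\xi)|\le C\ell^{-2}.\tag{12}$$
The class is given by $m_k=m(\xi_k)$, for $(\xi_1,\dots,\xi_K)\in[1,2]^K$.

*One stratum.* For $k\ge1$, let $\phi_k(z)=\mathrm e^{-\nu_0}\varphi_{m_k}(z)-z$, which is maximized at $z=\epsilon\xi_k$. At any price, the value of such a function at a stationary point $z$ is $m_kz/(1+z-m_k)$. Hence its maximum satisfies $0<\phi_k^*\le C\epsilon/\ell$.

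On $[\epsilon,2\epsilon]$ we have $-\phi_k''\ge c/(\epsilon\ell)$. Let $\widehat\xi$ be the point of $[1,2]$ nearest to $z/\epsilon$. By concavity, for every $z\ge0$,
$$\phi_k^*-\phi_k(z)\ge c\,\frac\epsilon\ell\,(\widehat\xi-\xi_k)^2.\tag{13}$$
Also $-\partial_zF(m_k,z)\ge c/(\ell z)$ for $z\le1$. Lowering the price by $1/\ell$ therefore multiplies the maximizer by at most a constant, so
$$\sup_{z\ge0}\big(\mathrm e^{-\nu_0+1/\ell}\varphi_{m_k}(z)-z\big)\le C\epsilon/\ell.\tag{14}$$
For stratum $0$, put $\phi_0(z)=\mathrm e^{-\nu_0}(1+z)-z$. Its maximum over $z\ge0$ is $\phi_0^*=\mathrm e^{-\nu_0}$, attained at $z=0$.

*A penalty function.* Let $h_k$ be the local objective of a strategy $a$ in stratum $k$, with price $\nu_0$ in place of $\nu$. For $\lambda>0$, identity (4) gives
$$h_k\le\log\big(1+\lambda(\phi_k(v_k/\lambda)-\kappa)\big),\tag{15}$$
and for $\lambda=0$ it gives $h_k\le0$. Define
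$$d_k=\log(1+\lambda(\phi_k^*-\kappa))-h_k\ge0,\qquad\Psi(\lambda)=\nu_0B+\sum_{k=0}^Kp_k\log(1+\lambda(\phi_k^*-\kappa)).$$
With $\Psi^*=\max_{[0,1/\kappa]}\Psi$, put
$$\mathcal R(a)=\Psi^*-G(a)+\nu_0(\mathbb Eq-B)=\Psi^*-\Psi(\lambda)+\sum_{k=0}^Kp_kd_k .$$

Let $\Psi_0$ be $\Psi$ with $\phi_k^*$ replaced by zero for $k\ge1$. Direct differentiation shows that $\Psi_0'(B/\kappa)=0$. On the interval $\mathcal I=\{\lambda:B/2\le\kappa\lambda\le(1+B)/2\}$, we have $\Psi_0''\le-c$ and $|\Psi-\Psi_0|+|\Psi'-\Psi_0'|\le C\epsilon$. Since $\Psi$ is concave, its maximizer is $\lambda^\circ=B/\kappa+O(\epsilon)$, and $\Psi^*-\Psi\ge c$ outside $\mathcal I$.

Let $\widehat\xi_k$ be the point of $[1,2]$ nearest to $v_k/(\lambda\epsilon)$, or $1$ if $\lambda=0$. We claim that every strategy satisfies
$$\mathcal R(a)\ge\frac{c\epsilon}{\ell K}\sum_{k\ge1}(\widehat\xi_k-\xi_k)^2,\qquad\frac1K\sum_{k\ge1}q_k\le C\epsilon+C\ell\,\mathcal R(a).\tag{16}$$
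If $\lambda\notin\mathcal I$, both inequalities follow from $\mathcal R(a)\ge c$. If $\lambda\in\mathcal I$, then (15) gives $d_k\ge c(\phi_k^*-\phi_k(v_k/\lambda))$, and (13) proves the first. For the second, apply (15) at the price $\nu_0-1/\ell$ and use (14). This gives $h_k+q_k/\ell\le\log(1-\kappa\lambda)+C\epsilon/\ell$, so $d_k\ge(q_k-C\epsilon)/\ell$.

*The value $\Psi^*$ is nearly attainable.* Take $\lambda=\lambda^\circ$, $v_0=0$ and $v_k=\lambda^\circ\epsilon\xi_k$. Choose each $q_k$ to make the $\mathrm{kl}$ term in (4) vanish. This strategy has $\mathcal R=0$. It has $q_k=O(\epsilon)$ for $k\ge1$, and
$$q_0=\frac{\lambda^\circ\mathrm e^{-\nu_0}}{1+\lambda^\circ(\mathrm e^{-\nu_0}-\kappa)}=\frac B{p_0}+O(\epsilon).$$
Change $q_0$ by $O(\epsilon)$ so that $\mathbb Eq=B$. Since $B/p_0\in(0,1)$, identity (4) shows that this costs $O(\epsilon^2)$. Hence $G^*\ge\Psi^*-C\epsilon^2$. By the budget hypothesis and $T\epsilon^2=K$,
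$$TG^*-\mathbb E\log M_T\ge\sum_{t\le T}\mathbb E\,\mathcal R(a_t)-CK.\tag{17}$$

*The estimation bound.* Draw the $\xi_k$ independently with density $2\sin^2(\pi(\xi-1))$ on $[1,2]$. This density has Fisher information $4\pi^2$. Expectations now include the prior. Let $R=\sum_{t\le T}\mathbb E\,\mathcal R(a_t)$. By (17) it suffices to prove $R\ge cK\ell^3$, so we may assume that $R\le K\ell^3$.

Let $N_{k,t}$ count the labels from stratum $k$ before round $t$. The second inequality in (16) gives
$$\frac1K\sum_{k\ge1}\mathbb EN_{k,t}\le\frac CK(t\epsilon+\ell R)\le C\Big(\frac{t\epsilon}K+\ell^4\Big).$$

Fix the seed and all coordinates except $\xi_k$. The history takes finitely many values, and its likelihood depends on $\xi_k$ only through the labels from stratum $k$. The score is a sum of martingale differences. So by (12), the Fisher information is
$$\mathbb E_\xi[N_{k,t}]\,\frac{m'(\xi_k)^2}{m_k(1-m_k)}\le C\ell^{-3}\,\mathbb E_\xi[N_{k,t}].$$

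We use the van Trees inequality (Gill and Levit, 1995). For a smooth model and a smooth prior vanishing at the endpoints, it says that the Bayes squared error is at least the reciprocal of the prior information plus the expected Fisher information. Apply it to the estimate $\widehat\xi_{k,t}$ determined by $a_t$. Jensen's inequality over the seed, the other coordinates and $k$ gives
$$\frac1K\sum_{k\ge1}\mathbb E(\widehat\xi_{k,t}-\xi_k)^2\ge\frac{c\,\ell^3}{\ell^4+t\epsilon/K}.$$
Finally, use the first inequality in (16) and $T\epsilon/K=\mathrm e^\ell$:
$$R\ge c\epsilon\ell^2\sum_{t\le T}\frac1{\ell^4+t\epsilon/K}\ge cK\ell^2\log\frac{\ell^4+\mathrm e^\ell}{\ell^4+1}\ge cK\ell^3 .$$
Since $\ell=\frac12\log(T/K)$, this proves the theorem. ∎

## 6 Additional related work

Csillag et al. (2025) construct prediction-powered e-values and propose approximately log-optimal collection probabilities. Dividing the wealth between a queried and an unqueried branch, as in Definition 1, also underlies the active e-values of arXiv:2512.01423. Sandoval et al. (2026) obtain log-optimality when choosing among finitely many sources to test a global null. Proposition 1(b) is a change-of-measure bound of the same kind as the Wald inequality of Degenne and Serré (2026). The principle that an optimal design equalizes the marginal value of a label appears in Zhou et al. (2026). Lemma 2 uses a quantitative form of it at suboptimal strategies.

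Regret bounds for adaptive sampling have mostly concerned variance. Sfyraki and Wang (2026) obtain $O(\sqrt T)$ regret for query probabilities that ignore the current covariate and respect a floor. Neopane et al. (2024) and Noarov et al. (2025) obtain logarithmic Neyman regret for treatment effects under nondegeneracy conditions.

By (4), choosing $q$ for fixed $(v,\lambda)$ is an entropy-regularized bandit problem, for which polylogarithmic regret is known (Zhao et al., 2025; Ji et al., 2026). Here $(v,\lambda)$ must be learned as well, and the joint objective need not be strongly concave.

## 7 Conclusion, limitations, and future work

Learning which labels to query costs $\Theta(d\log^3t)$ in log-wealth in the worst case, with no floor on the optimal policy. Four limitations remain.

- Like the theorem they improve, our bounds concern one target threshold $\beta$.
- Meeting the budget exactly requires knowledge of the covariate law. Remark 1 bounds the cost of estimating it.
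- We analyze the exact mean of a log-concave density, leave the universal constants unoptimized, and report no experiments.
- The lower bound covers test supermartingales. We do not know whether a more general e-process can have smaller regret.

## References

- *Active hypothesis testing under computational budgets* (2025). arXiv:2512.01423.
- Bates, S., Angelopoulos, A., Lei, L., Malik, J. and Jordan, M. (2021). Distribution-free, risk-controlling prediction sets. *Journal of the ACM* 68.
- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.
- Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.
- Cover, T. (1991). Universal portfolios. *Mathematical Finance* 1.
- Csillag, D., Struchiner, C. J. and Goedert, G. T. (2025). Prediction-powered e-values. arXiv:2502.04294.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
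- Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Ito, S., Hirahara, S., Soma, T. and Yoshida, Y. (2020). Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*.
- Ji, K., Zhao, Q., Zhao, H., Di, Q. and Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Neopane, O., Ramdas, A. and Singh, A. (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341.
- Noarov, G., Fogliato, R., Bertran, M. and Roth, A. (2025). Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427.
- Sandoval, R., Waudby-Smith, I. and Jordan, M. (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.
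- Sfyraki, M.-E. and Wang, J.-K. (2026). Revisiting active sequential prediction-powered mean estimation. arXiv:2604.18569.
- Xu, Z., Karampatziakis, N. and Mineiro, P. (2024). Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.
- Zhou, D., Xie, J. and Liu, Y. (2026). Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.
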